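# On the Exact Equivalence of $L_1$- and $L_2$-Optimality in Non-parametric Regression with Gaussian Errors

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Wand (1990) found that a kernel regression estimator has almost the same optimal window width under absolute and squared error. We determine when the two criteria agree to first order, the optimization now being over all estimators. The errors are Gaussian with known variance and the design is arbitrary. The target is the expectation of a given linear smoother, which is the regression function itself when the smoother is unbiased, and risks are measured relative to the smoother's integrated standard deviation. One explicit index $\mathcal E$ of the smoother decides the question. Each of the following holds asymptotically if and only if $\mathcal E\to0$. For every prior, the posterior law of the curve at most points is normal at most noise levels. For every prior, the $L_2$-optimal estimator is $L_1$-optimal at most noise levels. Every estimator can be replaced by one whose $L_1$ risk, at every regression function, is at most $(2/\pi)^{1/2}$ times the root of the original's suitably weighted $L_2$ risk at a slightly higher noise level. The condition fails for the usual univariate kernel estimators. It holds for trigonometric hyperbolic cross estimators in every dimension $d\ge2$.

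Key words: Bernstein–von Mises theorem, kernel estimator, mean absolute error, non-parametric regression, posterior median, stochastic localization.

## 1. Introduction

Suppose that we observe

$$Y_i=m(x_i)+\varepsilon_i,\qquad i=1,\ldots,n,$$

where the $x_i$ are distinct fixed points of a measure space $(\mathcal X,\mu)$ and the $\varepsilon_i$ are independent centred normal variables with a common known variance. A linear smoother and its expectation will be written

$$m_n(x)=\sum_i w_i(x)Y_i,\qquad \bar m(x)=\sum_i w_i(x)m(x_i).$$

Kernel, spline and series estimators are of this form. Our general results concern the estimation of $\bar m$ by arbitrary methods. If $m_n$ is least squares on a linear space containing $m$, then $\bar m=m$. Otherwise the $L_1$ risks for the two targets differ by at most $\int|\bar m-m|\,d\mu$.

For the univariate Gasser–Müller estimator, Wand (1990) showed that the mean absolute error is asymptotically $S\psi(B/S)$. Here $B$ is the bias, $S$ is the standard deviation and $\psi(z)=E|Z-z|$, with $Z$ standard normal. He deduced that the best window widths for absolute and squared error are very close: at a point, their ratio is 0.985 for second-order kernels. Hall & Wand (1988) reached a similar conclusion for densities.

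These comparisons take place within one family of linear estimators. Optimal estimators are usually non-linear. Given a prior, the optimum is the posterior mean under squared error and the posterior median under absolute error, and the two can be far apart. Our objective is to find out exactly when the choice of loss ceases to matter, whatever the prior may be.

Let $s(x)$ be the Euclidean length of $w(x)=(w_i(x))_i$. We assume only that $s>0$ and $0<\bar s=\int s\,d\mu<\infty$. Put $u(x)=w(x)/s(x)$ and $d\nu=s\,d\mu/\bar s$. The correlation function of $m_n$ has a finite eigenfunction expansion in $L_2(\nu)$,

$$\rho(x,y)=\langle u(x),u(y)\rangle=\sum_k\lambda_ke_k(x)e_k(y),\qquad \lambda_1\ge\lambda_2\ge\cdots>0,\qquad\sum_k\lambda_k=1.$$

The index of the smoother is

$$\mathcal E=\iint|\varrho(x,y)|^3\,d\nu(x)\,d\nu(y),\qquad \varrho(x,y)=\sum_k\lambda_k^{2/3}e_k(x)e_k(y).\tag{1.1}$$

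For an estimator $\hat m$ of $\bar m$ we use the risks

$$\mathrm{IMAE}(\hat m)=\int E|\hat m-\bar m|\,d\mu,\qquad \mathrm{IMSE}(\hat m)=\int E(\hat m-\bar m)^2\,\frac{\bar s}{s}\,d\mu .$$

The weight $\bar s/s$ equals one when $\mu$ is a probability measure and $m_n$ has constant variance. With error variance $\sigma^2$, the natural unit of IMAE is $\sigma\bar s$.

Theorems 1–3 show that, for any sequence of designs, measures and smoothers, the following are equivalent.

(i) $\mathcal E\to0$.

(ii) Uniformly over all priors, the posterior law of $\bar m(x)/\{\sigma s(x)\}$ is asymptotically normal, on average over $x$, the data and the noise level.

(iii) Uniformly over all priors, and on average over the noise level, the posterior mean minimizes the Bayes IMAE to within $o(\sigma\bar s)$.

(iv) Every estimator $\hat m$ can be replaced by an estimator $\tilde m$ with $\mathrm{IMAE}(\tilde m)\le\{(2/\pi)\mathrm{IMSE}(\hat m)\}^{1/2}+o(\sigma\bar s)$ uniformly in $m$, the IMSE being computed at noise level $\{1+o(1)\}\sigma$.

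Statement (ii) is a Bernstein–von Mises theorem with no condition on the prior. In the high-dimensional theorems of Ghosal (1999), Bontemps (2011) and Castillo & Nickl (2013), conditions are imposed so that the prior's influence disappears in the limit. Here the prior may be discrete, may depend on the design, and may affect the posterior mean and variance to first order. Lee, Deb & Mukherjee (2025) obtain normal limits for linear functionals under influential product priors, whereas Sáenz & Sur (2026) find non-normal limits for single coordinates. Barnes et al. (2023) study the different question of when the posterior median is linear.

The closest results in spirit are those of Sudakov (1978), Diaconis & Freedman (1984) and Reeves (2016) on the normality of typical projections. They use spherically distributed directions and concentration assumptions on the law being projected. Our directions $u(x)$ form a prescribed family, possibly a two-dimensional surface, and the prior may be chosen with that family in view.

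The proof of (ii) starts from the stochastic localization process of Eldan (2013, 2020). Averaging over the amount of information to control posterior correlations is an idea found there and in Montanari (2008). We add a bound on posterior third moments, and show that when $\mathcal E$ is small it leaves no room for skewness at most points. We do not know whether the average over noise levels can be removed, and we give no rate of convergence in (ii)–(iv).

Section 2 treats Bayes risks, section 3 proves necessity and section 4 treats frequentist risks. Section 5 evaluates the index and gives an application in which the target is $m$ itself. Throughout, $\kappa=\psi(0)=(2/\pi)^{1/2}$, $\phi$ is the standard normal density, and $\preceq$ is the positive semi-definite order. In sections 2–4 the positive constants $c$ and $C$, and those in $O$-terms, are absolute.

## 2. Asymptotic theory for Bayes IMAE

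Let the error variance be $\sigma^2/t$, where $1\le t\le2$, and put $\theta=\sigma^{-1}(m(x_i))_i$. The data are equivalent to

$$X_t=t\theta+B_t,$$

where $B$ is a standard Brownian motion in $\mathbb R^n$. The matrix $\Sigma=\int uu^T d\nu$ has non-zero eigenvalues $\lambda_k$, with orthonormal eigenvectors $\xi_k$ such that $\langle\xi_k,u(x)\rangle=\lambda_k^{1/2}e_k(x)$. For $z\in\mathbb R^n$ write

$$z(x)=\langle z,u(x)\rangle,\qquad\|z\|^2=\int z(x)^2d\nu=z^T\Sigma z .$$

Thus $\bar m(x)=\sigma s(x)\theta(x)$, and an estimator $\hat m(x)=\sigma s(x)\hat\theta(x)$ has

$$\mathrm{IMAE}=\sigma\bar s\int E|\hat\theta(x)-\theta(x)|\,d\nu,\qquad \mathrm{IMSE}=(\sigma\bar s)^2\int E\{\hat\theta(x)-\theta(x)\}^2d\nu .$$

Let $\pi$ be any probability law for $\theta$. Denote the posterior law of $\theta(x)$ given $X_t$ by $P_{t,x}$, its mean by $a_t(x)$ and its variance by $v_t(x)$. With $W_1$ the Wasserstein distance of order one, define

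$$D_\pi(t)=\int E\,W_1\{P_{t,x},N(a_t(x),v_t(x))\}\,d\nu,\qquad S_\pi(t)=\int E\,v_t(x)^{1/2}d\nu .$$

Let $\sigma\bar s\,G_\pi(t)$ be the amount by which the Bayes IMAE of the posterior mean exceeds the minimum Bayes IMAE.

**Theorem 1**

*There is a bounded non-decreasing function $\omega$ with $\omega(0+)=0$ such that, for every design, measure, smoother and prior,*

$$\int_1^2D_\pi(t)\,dt\le\omega(\mathcal E).$$

*Proof.* For $y\in\mathbb R^n$ let $\pi_{t,y}(d\theta)\propto\exp(\langle y,\theta\rangle-t|\theta|^2/2)\,\pi(d\theta)$. This law has all exponential moments. At $y=X_t$ it is the posterior given $X_t$, and also the posterior given the path up to time $t$. Let $V$ be its covariance matrix and $T$ its symmetric trilinear form of third central moments. The coordinate slices of $T$ are the matrices $T_i=\partial V/\partial y_i$. Put

$$M=\mathcal E^{-1/2},\quad R=(I+V/M)^{-1},\quad \tilde V=VR=M(I-R),\quad L_i=\partial\tilde V/\partial y_i=RT_iR .$$

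With $u=u(x)$, define the non-negative functions

$$\alpha(y)=u^T(V-\tilde V)u,\qquad\beta(y)=|T(Ru,Ru,u)| .$$

The second is the absolute derivative of $u^T\tilde Vu$ in the direction $u$. Let $\bar E$ denote expectation when, in addition, $t$ is uniform on $[1,2]$ and $x$ has law $\nu$, independently of each other and of $(\theta,B)$. We shall deduce the theorem from

$$\bar E\{\alpha(X_t)+\beta(X_t)\}\le\mathcal E^{1/2}+2\mathcal E^{1/4}.\tag{2.1}$$

To prove (2.1), evaluate all the matrices at $y=X_t$. Comparison with the estimator $X_t/t$ gives $EV\preceq I$ for $t\ge1$. The posterior covariance satisfies the stochastic localization equation (Eldan, 2013)

$$dV=\sum_iT_i\,dB_i'-V^2dt,$$

where $B'$ is the innovation Brownian motion. By Itô's formula,

$$d\tilde V=\sum_iL_i\,dB_i'-\Big(RV^2R+M^{-1}\sum_iRT_iRT_iR\Big)dt .$$

Fix a vector $z$. In each equation, the quadratic form at $z$ minus its accumulated drift from time 1 is a non-negative local martingale, and hence a supermartingale. Its expectation at time 1 is at most $|z|^2$. Since $R^2\preceq R$, we have $L_i^2\preceq RT_iRT_iR$. Consequently

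$$\bar E|Vz|^2\le|z|^2,\qquad\bar E\sum_i|L_iz|^2\le M|z|^2.\tag{2.2}$$

The first of these inequalities is in Eldan (2020). As $V-\tilde V\preceq V^2/M$, it gives $\bar E\alpha\le M^{-1}$.

Now introduce the symmetric form $T'(z_1,z_2,z_3)=T(Rz_1,Rz_2,Rz_3)$. Since $|(I-R)u|\le|Vu|/M$,

$$\beta\le|T'(u,u,u)|+M^{-1}|Vu|\Big(\sum_i|L_iu|^2\Big)^{1/2}.$$

By (2.2), the last term has mean at most $M^{-1/2}$. For the other term put $T'_{ijk}=T'(\xi_i,\xi_j,\xi_k)$, and let $h(x)$ be the sign of $T'(u,u,u)$. The Cauchy–Schwarz inequality gives

$$\begin{aligned}\int|T'(u,u,u)|\,d\nu&=\sum_{i,j,k}(\lambda_i\lambda_j\lambda_k)^{1/2}T'_{ijk}\int he_ie_je_k\,d\nu\\&\le\Big\{\sum_{i,j,k}(\lambda_i\lambda_j\lambda_k)^{1/3}T_{ijk}'^2\Big\}^{1/2}\Big\{\iint h(x)h(x')\varrho(x,x')^3\,d\nu\,d\nu\Big\}^{1/2}.\end{aligned}$$

The double integral is at most $\mathcal E$. By symmetry and the inequality of arithmetic and geometric means, the sum in the first braces is at most $\sum_i\lambda_i\sum_{j,k}T_{ijk}'^2$. Because $R$ is a contraction, $\sum_{j,k}T_{ijk}'^2\le\sum_l|L_l\xi_i|^2$. By (2.2), the sum therefore has mean at most $M$. Hence $\bar E\beta\le(M\mathcal E)^{1/2}+M^{-1/2}$, and (2.1) follows.

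Next take any sequence of problems and priors with $\mathcal E\to0$, and put

$$J=\int_{-1}^1(\alpha+\beta)(X_t+ru)\,dr .$$

Given $t$, $x$, $\theta$ and the part of $B_t$ orthogonal to $u$, the variable $\zeta=\langle B_t,u\rangle$ is $N(0,t)$. When $|\zeta|\le A$ and $|r|\le1$, its density at $\zeta$ is at most $e^{(A+1)^2/2}$ times its density at $\zeta+r$. Therefore

$$\bar E\,J1\{|\zeta|\le A\}\le2e^{(A+1)^2/2}\,\bar E(\alpha+\beta)(X_t)\to0$$

for each $A$, and so $J\to0$ in probability.

Let $\Lambda(r)$ be the cumulant generating function of $\theta(x)-a_t(x)$ under the posterior. Then $\Lambda(0)=\Lambda'(0)=0$, and $\Lambda''(r)$ is the value of $u^TVu$ at $y=X_t+ru$. For $|r|\le1$ it follows that

$$|\Lambda''(r)-v_t(x)|\le\alpha(X_t)+\alpha(X_t+ru)+\int_{-1}^1\beta(X_t+r'u)\,dr' .$$

Integrating twice,

$$\sup_{|r|\le1}|\Lambda(r)-v_t(x)r^2/2|\le\alpha(X_t)+J\to0\quad\text{in probability}.\tag{2.3}$$

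For a deterministic sequence of centred laws with bounded variances, convergence of the left side of (2.3) to zero forces the $W_1$ distance from the matching normal law to zero. Indeed, along any subsequence on which the variances converge, the moment generating functions converge on $[-1,1]$ to that of a normal law, possibly degenerate. This gives weak convergence, and the bounded variances give convergence in $W_1$.

Since $\bar Ev_t(x)\le1$, the distance in the definition of $D_\pi$ tends to zero in probability. It is at most $2v_t(x)^{1/2}$, so it is uniformly integrable and its mean tends to zero. We may thus take $\omega(e)$ to be the supremum of $\int_1^2D_\pi\,dt$ over all problems and priors with $\mathcal E\le e$. □

The theorem extends Wand's formula to all estimators, with posterior quantities in place of bias and standard deviation. It also locates the exceptional noise levels: they can occur only where the monotone function $S_\pi$ drops abruptly.

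**Corollary 1**

*For every prior, estimator and $t\in[1,2]$, the Bayes IMAE divided by $\sigma\bar s$ is within $D_\pi(t)$ of*

$$\int E\left[v_t(x)^{1/2}\,\psi\left\{\frac{\hat\theta(x)-a_t(x)}{v_t(x)^{1/2}}\right\}\right]d\nu,$$

*the integrand being defined by continuity when $v_t(x)=0$. The minimum Bayes IMAE divided by $\sigma\bar s$ is within $D_\pi(t)$ of $\kappa S_\pi(t)$, and $G_\pi(t)\le2D_\pi(t)$. Moreover $S_\pi$ is non-increasing, and for $1\le t<t+\delta\le2$,*

$$D_\pi(t)\le\omega(\mathcal E)/\delta+[2\{S_\pi(t)-S_\pi(t+\delta)\}]^{1/2}.\tag{2.4}$$

*Proof.* The assertions about IMAE hold because absolute error is 1-Lipschitz and $\psi$ is least at zero.

For the rest, let $t'>t$, suppress $x$, and write $E_t$ for expectation given the path up to time $t$. We have $P_t=E_tP_{t'}$ and $v_t=E_t\{v_{t'}+(a_{t'}-a_t)^2\}$, so $E_tv_{t'}^{1/2}\le v_t^{1/2}$. The squared $W_1$ distance between the two matching normal laws is at most $(a_{t'}-a_t)^2+(v_{t'}^{1/2}-v_t^{1/2})^2$. The conditional mean of this bound is $2v_t^{1/2}(v_t^{1/2}-E_tv_{t'}^{1/2})$. Convexity of $W_1$, the Cauchy–Schwarz inequality and $S_\pi\le1$ now give

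$$D_\pi(t)\le D_\pi(t')+[2\{S_\pi(t)-S_\pi(t')\}]^{1/2}.$$

Averaging over $t'\in[t,t+\delta]$ proves (2.4). □

The bound $2D_\pi(t)$ on the regret of the posterior mean holds, by the same argument, for every even convex 1-Lipschitz loss in $\hat\theta(x)-\theta(x)$.

## 3. Necessity of the condition

When the index is not small, a slight perturbation of a Gaussian prior separates the two criteria.

**Theorem 2**

*For every design, measure and smoother there is a prior $\pi$, concentrated on the range of $\Sigma$ and with $E\theta\theta^T\preceq2I$, such that for all $t\in[1,2]$*

$$G_\pi(t)\ge c\,\mathcal E^{12}\tag{3.1}$$

*and, with both risks averaged over $\pi$,*

$$\inf_{\hat m}\mathrm{IMAE}(\hat m)\ge\kappa\,\mathrm{IMSE}\{t\,m_n/(1+t)\}^{1/2}+c\,\mathcal E^6\sigma\bar s .\tag{3.2}$$

*Proof.* For $j\ge0$, let $H_j$ be the span of those $\xi_k$ with $2^{-j-1}<\lambda_k\le2^{-j}$, and let $\Pi_j$ be the projection on $H_j$. Let $\rho_j$, $\varrho_j$ and $\tau_j$ be the corresponding parts of $\rho$, $\varrho$ and $\sum_k\lambda_k$. All integrals below are with respect to $\nu$. Put

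$$\mathcal E'=\sum_j2^j\iint\rho_j^4 .$$

Since $|\rho_j|\le1$ and $\iint\rho_j^2\le2^{-j}\tau_j$, we have $0<\mathcal E'\le1$.

*Step 1: comparison of the indices.* We show that

$$\mathcal E'\ge c\,\mathcal E^3,\tag{3.3}$$

by the dyadic argument familiar from refined Sobolev inequalities. We have

$$|\varrho_j|\le2^{(j+1)/3},\qquad\iint\varrho_j^2\le2^{-j/3}\tau_j,\qquad\iint\varrho_j^4\le2^{4(j+1)/3}\iint\rho_j^4 .$$

The last bound holds because $\iint\{\sum_k c_ke_k(x)e_k(y)\}^4$ is a polynomial in the $c_k$ with non-negative coefficients. The last two bounds and the Cauchy–Schwarz inequality give $\sum_j\iint|\varrho_j|^3\le C\mathcal E'^{1/2}$. The first two give, for $i\le j\le l$,

$$\iint|\varrho_i\varrho_j\varrho_l|\le C\,2^{-(j-i)/6-(l-i)/6}(\tau_j\tau_l)^{1/2}.\tag{3.4}$$

Expand $(\sum_j|\varrho_j|)^3$ and fix an integer $L\ge1$. Apply (3.4) to the terms with $l-i\ge L$, and the inequality of arithmetic and geometric means to the others. The result is $\mathcal E\le C(2^{-L/6}+L^2\mathcal E'^{1/2})$. The choice $L=1+\lceil3\log_2(1/\mathcal E')\rceil$ yields $\mathcal E\le C\mathcal E'^{1/3}$, which is (3.3).

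*Step 2: the prior.* We work in $H=\bigoplus H_j$, since the component of the data orthogonal to $H$ will be pure noise. Write $\theta_j=\Pi_j\theta$. For a small $\eta\in(0,1/2]$, give $\theta$ the density on $H$ proportional to

$$\exp\{-|\theta|^2/2+\eta\Psi(\theta)\},\qquad\Psi(\theta)=-\sum_j2^j\int\cos\theta_j(y)\,d\nu(y).$$

The gradient $q=\nabla\Psi(\theta)$ satisfies

$$q(x)=\sum_j2^j\int\rho_j(x,y)\sin\theta_j(y)\,d\nu(y).\tag{3.5}$$

The Hessian of $\Psi$ is block diagonal and lies between $-I$ and $I$. Thus $\Pi_jq$ is a 1-Lipschitz function of $\theta_j$ that vanishes at zero. It follows that $q$ is a $2^{1/2}$-Lipschitz function of $\theta$ in the norm $\|\cdot\|$.

The prior is symmetric and strongly log-concave, so the variance inequality of Brascamp & Lieb (1976) gives $E\theta\theta^T\preceq2I$. Hence $E\|q\|^2\le4$.

By the inequalities of Talagrand (1996) and Gross (1975), the squared quadratic Wasserstein distance of a law from the standard normal is at most its relative Fisher information. For the law of $\theta_j$ this information is $\eta^2E|\Pi_jq|^2\le2\eta^2\dim H_j$. The $\theta_j$ are independent, so $\theta$ can be coupled with a standard normal vector $\theta^0$ in $H$ in such a way that

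$$E\|\theta-\theta^0\|^2\le2\eta^2\sum_j2^{-j}\dim H_j\le4\eta^2.\tag{3.6}$$

*Step 3: the posterior.* Put

$$b=(1+t)^{-1},\qquad\ell=bX_t,\qquad z=b^{-1/2}(\theta-\ell)=b^{1/2}(\theta-B_t).$$

The estimator $\ell$ corresponds to $t\,m_n/(1+t)$. Given $X_t$, the density of $z$ is proportional to $\exp\{-|z|^2/2+\eta\Psi(\ell+b^{1/2}z)\}$. Integration by parts, as in Stein's method, shows that for Lipschitz $f$

$$E[z(x)f(z(x))-f'(z(x))\mid X_t]=\eta b^{1/2}E[f(z(x))q(x)\mid X_t].\tag{3.7}$$

Taking $f=1$, we find that $\Delta(x)=E\{z(x)\mid X_t\}$ satisfies $\int E\Delta^2\le C\eta^2$.

Let $p$ be the posterior density of $z(x)$. Then $p(w)e^{(1-\eta)w^2/2}$ is log-concave by Prékopa's theorem. Also $p(w)e^{(1+\eta)w^2/2}$ is log-convex, being an integral of log-convex functions. Thus $1-\eta\le-(\log p)''\le1+\eta$. If $w_0$ is the mode of $p$, this implies

$$p\le1/2,\qquad|p(w_0+w)-\phi(w)|\le C\eta(1+w^2)e^{-w^2/4}.$$

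In particular the mean and the median of $p$ are both $w_0+O(\eta)$. Between $0$ and $\Delta$ we therefore have $2p=\kappa+O(\eta+|\Delta|)$.

Set

$$g_1(w)=\operatorname{sgn}w-\kappa w,\qquad g_2(w)=|w|-\kappa(1+w^2)/2,$$

and let $\chi(x)=E[\operatorname{sgn}\{z(x)-\Delta(x)\}\mid X_t]$. The preceding estimate gives

$$\chi(x)=E\{g_1(z(x))\mid X_t\}+O(\eta^2+\Delta^2).\tag{3.8}$$

The function $w\mapsto E\{|z(x)-w|\mid X_t\}$ has second derivative $2p\le1$. Its derivative is $-\chi(x)$ at $\Delta(x)$ and is zero at the median. Consequently

$$G_\pi(t)\ge\tfrac12b^{1/2}\int E\chi^2,\qquad\frac{\inf\mathrm{IMAE}}{\sigma\bar s}\ge b^{1/2}\int E|z(x)|-C\eta^2.\tag{3.9}$$

*Step 4: the first-order effect.* We claim that

$$\int E\{g_1(z(x))\sin\ell(x)\}\ge c\eta\mathcal E'-C\eta^2,\qquad\int Eg_2(z(x))\ge c\eta\mathcal E'-C\eta^2.\tag{3.10}$$

Let $\mathsf m(w)=\int_w^\infty\phi/\phi(w)$ be Mills' ratio, and define

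$$f_1(w)=\mathsf m(|w|)-\kappa,\qquad f_2(w)=\{1-\kappa\,\mathsf m(|w|)\}\operatorname{sgn}w-\kappa w/2 .$$

Both functions are Lipschitz and satisfy $wf_i-f_i'=g_i$. The first is even and bounded, and the second is odd. By (3.7), the two integrals in (3.10) equal $\eta b^{1/2}\int E\{F_i(x)q(x)\}$, where $F_1=f_1(z(x))\sin\ell(x)$ and $F_2=f_2(z(x))$.

Replace $\theta$ by $\theta^0$, keeping the same $B_t$. By (3.6) and the Lipschitz properties, $\int E(F_iq)$ changes by $O(\eta)$. In view of (3.5), it remains to show that for the standard normal prior

$$r\,E\{F_i(x)\sin\theta_j(y)\}\ge cr^4,\qquad r=\rho_j(x,y).\tag{3.11}$$

For this prior, $z(x)$ and $\ell(x)$ are independent centred normal variables with variances $1$ and $1-b$. Furthermore

$$\theta_j(y)=r\ell(x)+rb^{1/2}z(x)+\zeta,$$

where $\zeta$ is centred normal, independent of both, and has variance at most one. Put $\gamma=rb^{1/2}$. By parity, the expectations in (3.11) are $E\cos\zeta$, which is at least $e^{-1/2}$, multiplied respectively by

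$$e^{-(1-b)(1+r^2)/2}\sinh\{(1-b)r\}\,E\{f_1(Z)\cos\gamma Z\}\quad\text{and}\quad e^{-(1-b)r^2/2}E\{f_2(Z)\sin\gamma Z\}.$$

We use the identities $E\{f_i(Z)\varphi'(Z)\}=E\{g_i(Z)\varphi(Z)\}$ and $E\sin(\gamma|Z|)=\kappa e^{-\gamma^2/2}\int_0^\gamma e^{w^2/2}dw$, together with the derivative of the latter in $\gamma$. For $\gamma\ne0$ they give

$$E\{f_1(Z)\cos\gamma Z\}=\frac{\kappa e^{-\gamma^2/2}}{\gamma}\int_0^\gamma(e^{w^2/2}-1)\,dw\ge\frac{\kappa e^{-\gamma^2/2}\gamma^2}{6},$$

$$\gamma E\{f_2(Z)\sin\gamma Z\}=\kappa e^{-\gamma^2/2}\int_0^\gamma(\gamma-w)(e^{w^2/2}-1)\,dw\ge\frac{\kappa e^{-\gamma^2/2}\gamma^4}{24}.$$

As $|r|\le1$ and $1/3\le b\le1/2$, this proves (3.11) and hence (3.10).

Finally take $\eta=c_0\mathcal E'$, with $c_0$ a sufficiently small absolute constant. By (3.8) and (3.10), $\int E|\chi|\ge c\mathcal E'^2$. The first part of (3.9) then gives $G_\pi(t)\ge c\mathcal E'^4$. The second part, with (3.10) and $(1+A)/2\ge A^{1/2}$, gives

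$$\frac{\inf\mathrm{IMAE}}{\sigma\bar s}\ge\kappa\Big\{b\int Ez(x)^2\Big\}^{1/2}+c\mathcal E'^2 .$$

Now (3.1) and (3.2) follow from (3.3). □

## 4. Asymptotic theory for frequentist IMAE

The Cauchy–Schwarz inequality gives $\mathrm{IMAE}\le\mathrm{IMSE}^{1/2}$. For an unbiased linear estimator this improves by the factor $\kappa$. The next result shows that, when $\mathcal E$ is small, any estimator can be modified so as to gain the same factor at all regression functions simultaneously. It involves no prior and no average over noise levels. A subscript indicates the error standard deviation.

**Theorem 3**

*For each $\epsilon\in(0,1]$ there is an $e(\epsilon)>0$ with the following property. If $\mathcal E\le e(\epsilon)$, then for every $\sigma$ and every estimator $\hat m$ there is an estimator $\tilde m$ such that, for all $m$,*

$$\mathrm{IMAE}_\sigma(\tilde m)\le\kappa\,\mathrm{IMSE}_{(1+\epsilon)\sigma}(\hat m)^{1/2}+\epsilon\sigma\bar s,\tag{4.1}$$

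$$\mathrm{IMSE}_\sigma(\tilde m)^{1/2}\le\mathrm{IMSE}_{(1+\epsilon)\sigma}(\hat m)^{1/2}+\epsilon\sigma\bar s .\tag{4.2}$$

*Conversely, if for $\hat m=m_n/2$ some estimator satisfies* (4.1) *for all $m$, then $\epsilon\ge c\,\mathcal E^6$.*

*Proof.* Standardize as in section 2, with $(1+\epsilon)\sigma$ in place of $\sigma$. Then $\hat m$ uses $X_1$, whereas $\tilde m$ may use $X_{t^*}$ with $t^*=(1+\epsilon)^2$. For $k=1,2$ put

$$R_k(\tilde\theta,\theta)=\Big\{\int E_\theta|\tilde\theta(x)-\theta(x)|^kd\nu\Big\}^{1/k},\qquad\kappa_1=\kappa,\quad\kappa_2=1 .$$

Let $r(\theta)$ be the least positive multiple of $\epsilon/4$ that is no smaller than $\min\{R_2(\hat\theta,\theta),1\}$. It suffices to find $\tilde\theta$ such that

$$R_k(\tilde\theta,\theta)-\kappa_kr(\theta)\le\epsilon/4\quad\text{for all }\theta\text{ and }k.\tag{4.3}$$

Let $Q$ be a finitely supported law for the pair $(\theta,k)$. The label $U=(r(\theta),k)$ takes at most $10/\epsilon$ values. Let $a_t$ and $a_t^U$ be the posterior means of $\theta$ given $X_t$ and given $(X_t,U)$.

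Conditionally on $U$, we have $E\|a_t^U-\theta\|^2\le r^2$ for $t\ge1$. This follows by comparison with $\hat\theta$ when $r<1$, and with $X_1$ otherwise. Theorem 1 and corollary 1, applied to the conditional priors, therefore give

$$\frac1\epsilon\int_1^{1+\epsilon}\!\!\int\{R_k(a_t^U,\theta)-\kappa_kr(\theta)\}\,dQ\,dt\le\omega(\mathcal E)/\epsilon .$$

Knowledge of $U$ is worth little. By Duncan (1970), the mutual information between $\theta$ and the path of $X$ on $[0,2]$ is $\frac12\int_0^2E|\theta-a_t|^2dt$. Subtracting the same identity conditional on $U$ leaves the information between $U$ and the path. Hence

$$\int_0^2E|a_t^U-a_t|^2dt\le2\log(10/\epsilon).$$

Also $\|z\|^2\le\lambda_1|z|^2$, and $\mathcal E\ge(\iint\varrho^2)^{3/2}\ge\lambda_1^2$.

Let $\tilde\theta_Q$ be the conditional expectation of $\epsilon^{-1}\int_1^{1+\epsilon}a_t\,dt$ given $X_{t^*}$. This is an estimator, by sufficiency. Convexity of $R_k$ and the triangle inequality give

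$$\int\{R_k(\tilde\theta_Q,\theta)-\kappa_kr(\theta)\}\,dQ\le\omega(\mathcal E)/\epsilon+\{2\mathcal E^{1/2}\epsilon^{-1}\log(10/\epsilon)\}^{1/2}.$$

Choose $e(\epsilon)$ so that the right side is less than $\epsilon/4$. As $Q$ is arbitrary and the risks are convex in the estimator, the separating hyperplane theorem shows that any finite set of the inequalities (4.3) can be satisfied together.

Regard estimators as elements of $L_2(P_0\times\nu)$, where $P_0$ is the law of $X_{t^*}$ at $\theta=0$. The inequality for $(\theta,k)=(0,2)$ defines a closed ball, which is weakly compact. Every other inequality defines a convex set. That set is closed by Fatou's lemma, since the laws of $X_{t^*}$ are mutually equivalent, and so it is weakly closed. The finite intersection property now gives (4.3).

For the converse, raising the noise level from $\sigma$ to $(1+\epsilon)\sigma$ increases the root IMSE of $m_n/2$ by at most $\epsilon\sigma\bar s/2$. Average (4.1) over the prior of theorem 2, apply Jensen's inequality, and compare with (3.2) at $t=1$. This gives $c\,\mathcal E^6\le3\epsilon/2$. □

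The proof establishes the existence of $\tilde m$ but does not supply a practical algorithm. Any IMSE bound for $\hat m$, including an oracle inequality, carries over to $\tilde m$. For minimax risks the change of noise level can be removed.

**Corollary 2**

*Let $\mathcal F$ be any non-empty class of regression functions that is closed under multiplication by numbers in $[0,1]$. If $\mathcal E\le e(\epsilon)$, then*

$$\inf_{\hat m}\sup_{\mathcal F}\mathrm{IMAE}_\sigma(\hat m)\le\kappa\Big\{\inf_{\hat m}\sup_{\mathcal F}\mathrm{IMSE}_\sigma(\hat m)\Big\}^{1/2}+2\epsilon\sigma\bar s .$$

*Proof.* By rescaling, the minimax root IMSE at $(1+\epsilon)\sigma$ is at most $1+\epsilon$ times that at $\sigma$. The latter is at most $\sigma\bar s$, the root IMSE of $m_n$. Now apply (4.1). □

The factor $\kappa$ cannot be lowered. For the class of all functions, diffuse Gaussian priors show that the two minimax risks are $\kappa\sigma\bar s$ and $(\sigma\bar s)^2$.

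## 5. Values of the index

We begin with a lower bound. Let $\Gamma=\sup_x\int|\rho(x,y)|\,d\nu(y)$. Then $\lambda_1\le\Gamma$ and $\iint|\rho|^{3/2}\le\Gamma$, so Hölder's inequality gives

$$\iint\rho^2\le\lambda_1^{1/3}\iint\rho\varrho\le\Gamma\,\mathcal E^{1/3}.$$

Consider the Gasser–Müller estimator with a fixed, compactly supported, Hölder continuous kernel, under the design and window width conditions of Wand (1990). Both $\Gamma$ and $\iint\rho^2$ are then of the exact order of the window width. Hence $\mathcal E$ stays away from zero, and (ii)–(iv) all fail.

In higher dimensions the picture changes. Let $\mu$ be Lebesgue measure on the torus $[0,1)^d$, and let the design be the regular grid with $n=n_1^d$ points. Take

$$w_i(x)=n^{-1}\sum_{k\in\mathbb Z^d}c_k\exp\{2\pi\mathrm i\,k\cdot(x-x_i)\},$$

where $c_k=c_{-k}$ is real and vanishes unless $\max_j|k_j|<n_1/2$. Then $s^2=n^{-1}\sum c_k^2$ is constant and

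$$\mathcal E=\Big(\sum_kc_k^2\Big)^{-2}\int\Big|\sum_k|c_k|^{4/3}e^{2\pi\mathrm i\,k\cdot x}\Big|^3dx .\tag{5.1}$$

A periodized kernel estimator with window width $h$ has $c_k=\hat K(hk)$. Suppose that $\hat K$ is continuous with compact support, and let $h\to0$ with $n_1h\to\infty$. Writing $F=|\hat K|^{4/3}$, we obtain

$$\mathcal E\to\|\hat F\|_3^3/\|F\|_{3/2}^3\le(3/4)^{d/2}.$$

The limit follows from Poisson summation when $F$ is smooth, and in general by approximation and the Hausdorff–Young inequality. The upper bound is the sharp form of that inequality due to Beckner (1975). Thus the limiting index decays geometrically with the dimension, uniformly over such kernels.

Least squares on a symmetric set $\mathcal K$ of $N$ frequencies corresponds to $c_k=1\{k\in\mathcal K\}$. Let $N^3q_{\mathcal K}$ be the number of solutions in $\mathcal K$ of $k^1+k^2=k^3+k^4$, known as the additive energy. The sum inside the integral in (5.1) is bounded by $N$, and has second moment $N$ and fourth moment $N^3q_{\mathcal K}$. Therefore

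$$q_{\mathcal K}\le\mathcal E\le q_{\mathcal K}^{1/2}.$$

For an interval of frequencies, $q_{\mathcal K}=(2+N^{-2})/3$, and $q_{\mathcal K}$ is multiplicative over products. For a centred additive model with $d$ components of equal degree, the sum consists of $d$ independent centred terms. This gives $q_{\mathcal K}\le d^{-2}+3/N$.

Finally, put $[k]=\prod_j\max(1,|k_j|)$. The hyperbolic cross $\mathcal K=\{k:[k]\le A\}$ has $N\asymp A(\log A)^{d-1}$. It is covered by the boxes $\prod_i[-2^{j_i},2^{j_i}]$ with integers $j_i\ge0$ summing to $l=\lceil\log_2A\rceil+d$. Take four such boxes, with indices $j^1,\ldots,j^4$. In each coordinate, the three entries with the shortest ranges determine the fourth. The number of solutions is thus at most $C_d2^{4l-\sum_i\max_rj_i^r}$. Moreover

$$\sum_i\max_rj_i^r\ge l+\tfrac12\max_r|j^r-j^1|_1 .$$

The sum over $j^2,j^3,j^4$ therefore converges geometrically, and the total count is $O(l^{d-1}2^{3l})$. Hence $q_{\mathcal K}=O\{(\log A)^{-2(d-1)}\}$. Table 1 collects these results.

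Table 1. *The index $\mathcal E$ for some smoothers*

| Smoother | Index |
|---|---|
| Gasser–Müller, $d=1$ | bounded away from 0 |
| Trigonometric least squares, $d=1$ | $\ge2/3$ |
| Band-limited kernel, dimension $d$ | limit $\le(3/4)^{d/2}$ |
| Trigonometric tensor product, all degrees $\ge1$ | $\le(19/27)^{d/2}$ |
| Trigonometric additive model, $d$ equal components | $\le(d^{-2}+3/N)^{1/2}$ |
| Hyperbolic cross, fixed $d\ge2$ | $O\{(\log N)^{1-d}\}$ |

The last row leads to a statement about $m$ itself in which no smoother appears. Fix $\sigma$, $L>0$, $p\ge1$ and $d\le2p$. Let $\mathcal W$ be the class of continuous periodic functions whose Fourier coefficients $m^*_k$ satisfy $\sum_k[k]^{2p}|m^*_k|^2\le L^2$. The usual rate of convergence for this mixed smoothness class (cf. Lin, 2000) is

$$r_n=\{(\log n)^{d-1}/n\}^{p/(2p+1)}.$$

For a prior on $\mathcal W$, consider the excess Bayes risk of the posterior mean of $m$ under the loss $\int|\hat m-m|\,dx$, with error variance $\sigma^2/t$. Let $\Omega_n$ be the supremum, over all such priors, of this excess averaged over $1\le t\le2$.

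**Corollary 3**

*For the grid design, $\Omega_n\asymp r_n$ when $d=1$, and $\Omega_n=o(r_n)$ when $2\le d\le2p$.*

*Proof.* Use the hyperbolic cross with $A=\gamma r_n^{-1/p}$ for a fixed $\gamma>0$. Then $A=o(n_1)$ and $\sigma\bar s\asymp\gamma^{1/2}r_n$. The constants below do not depend on $\gamma$, and $n$ is large.

The $k$th Fourier coefficient of $\bar m$ is $\sum_{j\in\mathbb Z^d}m^*_{k+n_1j}$ for $k\in\mathcal K$, and $\sum_{j\ne0}[k+n_1j]^{-2p}\le Cn_1^{-2p}$. By the Cauchy–Schwarz inequality, uniformly on $\mathcal W$,

$$\int(\bar m-m)^2dx\le L^2(A^{-2p}+Cn_1^{-2p})\le C\gamma^{-2p}r_n^2 .$$

Changing the target from $\bar m$ to $m$ alters the excess risk of the posterior mean by at most $3E\int|\bar m-m|\,dx$. Theorem 1 and corollary 1 therefore give

$$\Omega_n\le C\{\gamma^{1/2}\omega(\mathcal E)+\gamma^{-p}\}r_n .$$

This is always $O(r_n)$. When $d\ge2$, letting first $n$ and then $\gamma$ tend to infinity shows that $\Omega_n=o(r_n)$.

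When $d=1$ we have $\mathcal E\ge2/3$. Theorem 2 supplies a prior $\pi$ on trigonometric polynomials of degree at most $A$, for which $\bar m=m$ and $G_\pi(t)\ge c$. Since $E|\theta|^2\le2N$, Markov's inequality gives $\delta=\pi(\mathcal W^c)\le C\gamma^{2p+1}$.

Let $\pi'$ be $\pi$ conditioned on $\mathcal W$, with posterior mean $a_t'$. Then

$$P(\mathcal W\mid X_t)(a_t'-a_t)=-E\{(\theta-a_t)1_{\mathcal W^c}\mid X_t\},$$

so that

$$E1_{\mathcal W}|a_t'(x)-a_t(x)|\le E1_{\mathcal W^c}|\theta(x)-a_t(x)|\le\delta^{1/2}.$$

Using the posterior median under $\pi$ as a competitor under $\pi'$, we get $G_{\pi'}(t)\ge G_\pi(t)-2\delta^{1/2}$. For a sufficiently small fixed $\gamma$ this is at least $c/2$. Hence $\Omega_n$ is at least a constant multiple of $r_n$. □

Thus, when all estimators and priors are admitted, $L_1$- and $L_2$-optimality differ to first order for smooth curves. For surfaces of mixed smoothness the difference, averaged over the noise level, vanishes to first order.

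## References

Barnes, L. P., Dytso, A., Liu, J. & Poor, H. V. (2023). $L^1$ estimation: on the optimality of linear estimators. arXiv:2309.09129.

Beckner, W. (1975). Inequalities in Fourier analysis. *Ann. Math.*, **102**, 159–182.

Bontemps, D. (2011). Bernstein–von Mises theorems for Gaussian regression with increasing number of regressors. *Ann. Statist.*, **39**, 2557–2584.

Brascamp, H. J. & Lieb, E. H. (1976). On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. *J. Funct. Anal.*, **22**, 366–389.

Castillo, I. & Nickl, R. (2013). Nonparametric Bernstein–von Mises theorems in Gaussian white noise. *Ann. Statist.*, **41**, 1999–2028.

Diaconis, P. & Freedman, D. (1984). Asymptotics of graphical projection pursuit. *Ann. Statist.*, **12**, 793–815.

Duncan, T. E. (1970). On the calculation of mutual information. *SIAM J. Appl. Math.*, **19**, 215–220.

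Eldan, R. (2013). Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *Geom. Funct. Anal.*, **23**, 532–569.

Eldan, R. (2020). Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. *Probab. Theory Related Fields*, **176**, 737–755.

Ghosal, S. (1999). Asymptotic normality of posterior distributions in high-dimensional linear models. *Bernoulli*, **5**, 315–331.

Gross, L. (1975). Logarithmic Sobolev inequalities. *Amer. J. Math.*, **97**, 1061–1083.

Hall, P. & Wand, M. P. (1988). Minimizing $L_1$ distance in nonparametric density estimation. *J. Multivariate Anal.*, **26**, 59–88.

Lee, S., Deb, N. & Mukherjee, S. (2025). CLT in high-dimensional Bayesian linear regression with low SNR. arXiv:2507.23285.

Lin, Y. (2000). Tensor product space ANOVA models. *Ann. Statist.*, **28**, 734–755.

Montanari, A. (2008). Estimating random variables from random sparse observations. *Eur. Trans. Telecommun.*, **19**, 385–403.

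Reeves, G. (2016). Conditional central limit theorems for Gaussian projections. arXiv:1612.09252.

Sáenz, M. & Sur, P. (2026). Characterizing finite-dimensional posterior marginals in high-dimensional GLMs via leave-one-out. arXiv:2601.00091.

Sudakov, V. N. (1978). Typical distributions of linear functionals in finite-dimensional spaces of high dimension. *Soviet Math. Dokl.*, **19**, 1578–1582.

Talagrand, M. (1996). Transportation cost for Gaussian and other product measures. *Geom. Funct. Anal.*, **6**, 587–600.

Wand, M. P. (1990). On exact $L_1$ rates of convergence in non-parametric kernel regression. *Scand. J. Statist.*, **17**, 251–256.
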